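\documentclass[11pt,oneside]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem*{question*}{Question}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\V}{\mathcal{V}}

\begin{document}

\title{Root-free sectors for polynomial variance functions\\ of natural exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen proved that a polynomial variance function on $(0,\infty)$ whose only roots are a simple root at $0$ and one conjugate pair has no root in the open right half-plane. We determine how much of this survives when other roots are allowed. In degree $d\geq3$, the smallest possible angle between a nonzero root and the positive axis has exact order $d^{-2}$, whereas non-negative coefficients allow only order $d^{-1}$. The order $d^{-2}$ is attained by infinitely divisible families on the non-negative integers. If the open right half-plane contains $k\geq1$ distinct conjugate pairs, of any multiplicities, the angle is at least $2^{1-k}/d$ for infinitely divisible families and at least $ck^{-7}2^{-k}/d$ for all families. The first of these two bounds is sharp up to an absolute constant when $d$ is large in terms of $k$.

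\medskip\noindent\textit{Keywords}: Natural exponential family, polynomial variance function, infinite divisibility, location of roots.

\noindent\textit{MSC 2020 subject classifications}: Primary 62E10; Secondary 60E07, 30C15.
\end{abstract}

\section{Introduction}

A natural exponential family (NEF) is determined by the way its variance depends on its mean, and statistical models are often specified through this dependence alone. To fix notation, take a positive measure $\beta$ on $\R$, other than a point mass, whose Laplace transform $L(\theta)=\int e^{\theta x}\beta(dx)$ is finite on an interval with non-empty interior $\Theta$ and infinite elsewhere. The NEF with basis $\beta$ consists of the laws
\[
F_\theta(dx)=e^{\theta x}\beta(dx)/L(\theta),\qquad\theta\in\Theta .
\]
The mean $\mu=L'/L$ maps $\Theta$ increasingly onto an interval $U$, and the variance function (VF) is the pair $(v,U)$ given by $\mu'=v(\mu)$. Write $\R^+=(0,\infty)$ and $\N=\{0,1,\ldots\}$. For $d\geq3$, let $\V_d$ be the set of polynomials $v$ of degree $d$ for which $(v,\R^+)$ is a VF, and put
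\[
\phi(v)=\min\{|\arg z|:v(z)=0,\ z\neq0\},
\]
with $\phi(v)=\pi$ for a monomial.

\citet{Chen} settled a conjecture of \citet{BBE92} by proving that $a_0u(u-u_1)^n(u-\bar u_1)^n$, with $a_0>0$, $n\geq 1$ and $\Im(u_1)>0$, is a VF on $\R^+$ exactly when $\Re(u_1)\leq0$. So VFs of this form obey $\phi(v)\geq\pi/2$ however large the multiplicity $n$ is. This suggests the following:

\begin{question*}
How small can $\phi(v)$ be for $v\in\V_d$? How small can it be if $v$ has only a few distinct roots in the right half-plane, of arbitrary multiplicities?
\end{question*}

The classification of \citet{LM} gives $\phi(v)\geq\pi/2$ for $d=3$. In higher degrees, \citet{BBE92} found necessary conditions that are also sufficient for certain subclasses. The main supply of examples is due to \citet{BL87}: a nonzero polynomial with non-negative coefficients that vanishes at $0$ is the VF of an infinitely divisible (i.d.) NEF. The supports of these families were described by \citet{BLR} and \citet{BL26}. Taking imaginary parts in $v(z)/z=0$ shows that $\phi(v)\geq\pi/(d-1)$ throughout this class, with equality for $u(1+u^{d-1})$. We know of no earlier examples with $\phi(v)=o(1/d)$, and of no earlier lower bound valid on all of $\V_d$ for general $d$.

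We prove in Theorem~\ref{ThmDegree} that
\[
c\,d^{-2}\leq\inf_{v\in\V_d}\phi(v)\leq C\,d^{-2}.
\]
Here and below, $c$ and $C$ are positive absolute constants that may change from line to line. In Theorem~\ref{ThmPairs} we treat polynomials with $k\geq1$ distinct conjugate pairs in the open right half-plane. Among i.d.\ NEFs, and for $d$ large in terms of $k$, the infimum of $\phi(v)$ then lies between $2^{1-k}/d$ and $C2^{-k}/d$. Dropping infinite divisibility lowers it by a factor of at most $Ck^7$; we do not know if this factor is needed. All our examples are i.d., are concentrated on $\N$ and have a simple root at $0$. They come from a sufficient condition on the roots (Theorem~\ref{ThmSuff}) that permits negative coefficients.

\section{Preliminaries on the mean function}

Let $v\in\V_d$. A finite endpoint of $\Theta$ is a singular point of $L$ \citep[Chapter II, Theorem 5b]{Widder}. If $v(0)$ were positive, then $\Theta$ would have a finite left endpoint, and the equation $\mu'=v(\mu)$ would continue $\mu$ and $L$ through it. So $v(0)=0$. After tilting $\beta$, we have $\Theta=(-\infty,0)$, and the inverse of $\mu$ is $u\mapsto-\int_u^\infty dx/v(x)$. The infimum of the support of $\beta$ is $\mu(-\infty)=0$. For real $t$ define
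\[
p(t)=e^{-t}v(e^t),\qquad q(t)=\frac{p'(t)}{p(t)},\qquad\delta(t)=\int_t^\infty\frac{p(t)}{p(s)}\,ds,\qquad\delta_*=\inf_{t\in\R}\delta(t).
\]

Our lower bounds all pass through $\delta$. The continuation of $\mu$ to the complex plane by its differential equation is the method of \citet{BBE91,BBE92}. We combine it with the theorems of Bieberbach and Koebe \citep[Chapter 2]{Duren}: if $b_0+b_1\zeta+b_2\zeta^2+\cdots$ is injective on the unit disc, then $|b_2|\leq2|b_1|$ and its image contains the disc $|w-b_0|<|b_1|/4$.

\begin{proposition}\label{PropDelta}
Let $v\in\V_d$ and $t\in\R$.
\begin{enumerate}
\item[(i)] Each root $z\neq0$ of $v$ satisfies $|\arg z|\geq\delta_*/2$.
\item[(ii)] $|\delta'|\leq2$ and $q=(1+\delta')/\delta\geq-1/\delta$.
\item[(iii)] $p(t-s)^2\leq p(t)^2(1+2s/\delta(t))$ for $s\geq0$.
\item[(iv)] If $B\geq1$ and $p(t+s)\leq Bp(t)\bigl(1+\sqrt{s/\delta(t)}\bigr)$ for $0\leq s\leq\ell$, then $\delta(t)\geq\ell/(4B^2)$.
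\end{enumerate}
\end{proposition}

\begin{proof}
The function $\mu=L'/L$ is meromorphic on $H=\{\Re(\theta)<0\}$, has at most simple poles, and satisfies $\mu'=v(\mu)$. Since $d\geq3$, it has no pole. By uniqueness for this equation, it omits every root of $v$. So $h=\log\mu$ has a holomorphic branch on $H$ that is real on $\Theta$, and $h'=p(h)$.

We claim that $h$ is injective. Otherwise, by uniqueness again, $h(\theta+\omega)=h(\theta)$ on $H$ for some $\omega\neq0$ with $\Re(\omega)\leq0$. Since $h(\theta)\to\infty$ as $\theta\uparrow0$, we must have $\Re(\omega)=0$. Now $L(\theta+\omega)/L(\theta)$ is constant, so $e^{\omega x}$ is constant $\beta$-almost everywhere. Hence $\beta$ is carried by $(2\pi/|\omega|)\N$ and has an atom at $0$. If $a$ is its first positive atom, then $\mu(\theta)e^{-a\theta}$ tends to a positive limit, uniformly as $\Re(\theta)\to-\infty$. Thus $h(\theta+\omega)-h(\theta)\to a\omega\neq0$, which proves the claim.

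Put $T=\int_t^\infty ds/p(s)$, so that $h(-T)=t$, $\delta(t)=Tp(t)$ and $\delta'(t)=Tp'(t)-1$. The function
\[
h\Bigl(-T\,\frac{1-\zeta}{1+\zeta}\Bigr)=t+2\delta(t)\bigl(\zeta+\delta'(t)\zeta^2+\cdots\bigr)
\]
is injective on the unit disc and omits $\log z$. This gives (ii), and with $t=\log|z|$ it gives (i). By (ii), $q(t-s)\geq-1/(\delta(t)+2s)$, and integration gives (iii). In (iv), the definition of $\delta$ shows that $y=\ell/\delta(t)$ satisfies $y\leq B(1+\sqrt y)$, whence $y\leq4B^2$.
\end{proof}

Part (iii) controls $p$ to the left of $t$, while (iv) asks for control to the right. The link is a weighted form of the classical Bernstein--Walsh inequality.

\begin{proposition}\label{PropBW}
Let $r,\eta>0$ and $N\geq1$. If a polynomial $\Pi$ of degree at most $N$ satisfies $|\Pi(x)|^2\leq1+|x|/\eta$ on $[-r,0]$, then $|\Pi(x)|\leq e^2(1+\sqrt{x/\eta})$ on $[0,r/N^2]$.
\end{proposition}

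\begin{proof}
Off $[-r,0]$, the function $s(x)=\sqrt{rx/(x+r)}$ is holomorphic with positive real part. Its boundary values are imaginary, with $|s(x)|^2\geq|x|$. Let $G$ be the Green function of the complement of $[-r,0]$ with pole at infinity. Then $\log|\Pi/(1+s/\sqrt\eta)|-NG$ is subharmonic and bounded above, with non-positive boundary values, so it is non-positive. For $x>0$ we have $s(x)\leq\sqrt x$ and $G(x)=\operatorname{arccosh}(1+2x/r)\leq2\sqrt{x/r}$.
\end{proof}

\section{A sufficient condition in terms of the roots}

For a real polynomial $P$ with roots $z_1,\ldots,z_N$, listed with multiplicity, and a real $u$ that is not a root, let
\[
S_P(u)=\Bigl(\sum_{j=1}^N|u-z_j|^{-2}\Bigr)^{1/2},\qquad\Delta_P(u)=\frac{P'(u)}{P(u)}-100\,S_P(u).
\]
Note that $\Delta_{P_1P_2}\geq\Delta_{P_1}+\Delta_{P_2}$, and that an increasing affine change of variable preserves the sign of $\Delta_P$.

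Our strategy is to continue the solution of $\psi'=P(\psi)$ to a slit disc and to read the signs of its derivatives from the jump across the slit. This is a local version of the Pick function technique for generalized gamma convolutions \citep{Bondesson}. The last step of the proof is the absolute monotonicity argument of \citet{BL87} and \citet{LM}.

\begin{theorem}\label{ThmSuff}
Let $P$ be a non-constant real polynomial with $P>0$ and $\Delta_P\geq0$ on $[0,\infty)$. Then $(uP(u),\R^+)$ is the VF of an i.d.\ NEF, which is concentrated on $\N$ if $P(0)=1$.
\end{theorem}

\begin{proof}
Letting $u\to\infty$ shows that $N=\deg P\geq10^4$. Put $g=P/P'$ and $\eta=2\cdot10^{-4}$.

\textbf{Step 1}: $g$ varies slowly. Let $u\geq0$ and $|z-u|\leq10g(u)$. The hypothesis gives $|u-z_j|\geq100g(u)$, so $|z-z_j|\geq0.9|u-z_j|$ and
\[
|(1/g)'(z)|\leq S_P(u)^2/0.81\leq1.3\cdot10^{-4}g(u)^{-2}.
\]
Hence $g$ is holomorphic on this disc, where
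\begin{equation}\label{eqSlow}
|g(z)/g(u)-1|\leq0.002\quad\text{and}\quad|g'(z)|\leq\eta .
\end{equation}

\textbf{Step 2}: continuation. Let $\psi$ be the inverse of $u\mapsto-\int_u^\infty dy/P(y)$ on $[0,\infty)$, and define $s_0$ by $\psi(-e^{-s_0})=0$. For $s\geq s_0$ put $w(s)=\psi(-e^{-s})$ and $x(s)=e^s/P'(w(s))$. Differentiation gives
\begin{equation}\label{eqSystem}
w'=g(w)/x,\qquad x'=x-1+g'(w).
\end{equation}
As $s\to\infty$, $x(s)$ tends to $1-1/N$. Therefore $x(s)-1=-\int_s^\infty e^{s-y}g'(w(y))\,dy$, and $|x(s)-1|\leq\eta$ for $s\geq s_0$.

Fix $\sigma\geq s_0$, put $u=w(\sigma)$, and continue the solution of \eqref{eqSystem} radially in the disc $|s-\sigma|<6$. As long as $|w-u|<10g(u)$ and $|x-1|<1$, \eqref{eqSlow} and \eqref{eqSystem} give $|x-1|\leq2e^6\eta<0.17$, and then
\begin{equation}\label{eqNearLinear}
|w'(s)-g(u)|\leq g(u)/4,\qquad|w(s)-u|\leq7.5\,g(u).
\end{equation}
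So the solution stays in a compact part of that region, and it extends to the whole disc with \eqref{eqNearLinear}. The extensions for different $\sigma$ agree on overlaps, by the identity theorem. They are real on the real axis and have $\Re(w')>0$.

\textbf{Step 3}: signs of the derivatives. With $\sigma$ and $u$ as above and $R=e^4$, the function
\[
f(\zeta)=\frac{w(\sigma-\log(-\zeta))-u}{g(u)}
\]
continues $(\psi(e^{-\sigma}\zeta)-u)/g(u)$ to the disc $|\zeta|\leq R$ slit along $[0,R]$, up to both sides of $(0,R]$. Here we use $|4+i\pi|<6$. For $0<t\leq R$,
\[
\Im f(t+i0)=\frac1{g(u)}\int_0^\pi\Re\, w'(\sigma-\log t+iy)\,dy>0,
\]
and by \eqref{eqNearLinear} this is at least $3\pi/4$ for $1\leq t\leq2$. Also $|f|\leq7.5$ on $|\zeta|=R$. As $\zeta\to0$, \eqref{eqNearLinear} with centre $\sigma-\log|\zeta|$, together with $g(y)\sim y/N$ for $y\to\infty$, gives $f(\zeta)=O(|\zeta|^{-1/(N-1)})=o(1/|\zeta|)$. So Cauchy's formula on the slit disc yields, for $j\geq2$,
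\[
\frac{f^{(j)}(-1)}{j!}\geq\frac1\pi\int_0^R\frac{\Im f(t+i0)}{(1+t)^{j+1}}\,dt-\frac{7.5R}{(R-1)^{j+1}}\geq\frac{0.75}{3^{j+1}}-\frac{7.5R}{(R-1)^{j+1}}>0 .
\]
Since $\sigma$ is arbitrary and $\psi,\psi'\geq0$, all derivatives of $\psi$ are non-negative.

\textbf{Step 4}: the family. Let $D=P\,d/du$, and let $\mathcal C$ be the set of polynomials $Q$ such that $D^jQ\geq0$ on $[0,\infty)$ for all $j\geq0$. It contains $u$ by Step 3, and it is closed under $D$ and under products. So it is closed under $uD=v\,d/du$, where $v=uP$. Therefore the inverse $\mu:(-\infty,0)\to\R^+$ of $u\mapsto-\int_u^\infty dy/v(y)$ has non-negative derivatives of all orders. As $\mu(-\infty)=0$, Bernstein's theorem gives $\mu(\theta)=\int ye^{\theta y}\nu(dy)$ for a positive measure $\nu$ on $\R^+$. Its mass is $\int_{-\infty}^0\mu(\theta)\,d\theta=\int_0^\infty du/P(u)<\infty$. The compound Poisson law with L\'evy measure $\nu$ has mean function $\mu$, and $\Theta=(-\infty,0)$ because $\mu(0-)=\infty$. So its NEF has VF $(v,\R^+)$. If $P(0)=1$, then $e^\theta$ is a holomorphic function of $u=\mu(\theta)$ near $u=0$, with a simple zero there. Hence $\mu$ is a power series in $e^\theta$ near $\theta=-\infty$, and $\nu$ is carried by $\N$.
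\end{proof}

We will use Theorem~\ref{ThmSuff} in the following form, which shrinks a configuration of roots towards the point $1$.

\begin{corollary}\label{CorShrink}
Let $\Pi$ be a real polynomial that is positive on $\R$, let $\Lambda>0$, and let $m\geq200^2$ be an integer. Suppose $\Delta_\Pi\geq-m/(6\Lambda)$ on $[-\Lambda,\Lambda]$ and $\Delta_\Pi\geq0$ on $[\Lambda,\infty)$. Then
\[
v(u)=u(1+u)^m\,\Pi(\Lambda(u-1))/\Pi(-\Lambda)
\]
is the VF on $\R^+$ of an i.d.\ NEF concentrated on $\N$.
\end{corollary}

\begin{proof}
In the variable $y=\Lambda(u-1)\geq-\Lambda$, $v(u)/u$ is a positive multiple of $(y+2\Lambda)^m\Pi(y)$. The first factor has $\Delta=(m-100\sqrt m)/(y+2\Lambda)$. This is positive, and it is at least $m/(6\Lambda)$ for $y\leq\Lambda$. So Theorem~\ref{ThmSuff} applies.
\end{proof}

\section{The root-free sector for a given degree}

To reach the order $d^{-2}$, we need $\Lambda$ to be of the order of the square of the degree in Corollary~\ref{CorShrink}. This suggests roots near the points $-n^2$. We lift them off the real axis and thin them out slightly, by setting
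\[
\gamma(t)=t^2+e^{i\pi/12}t^{5/3},\qquad\lambda_n=\gamma(n).
\]

\begin{proposition}\label{PropRoots}
There are $n_0\geq1$ and $0<c_1\leq\cos(\pi/12)$ such that
\begin{equation}\label{eqRoots}
\sum_{n\geq n_0}\Re\frac1{y+\lambda_n}\geq c_1\Bigl(\sum_{n\geq n_0}|y+\lambda_n|^{-2}\Bigr)^{1/2}\quad\text{for all }y\in\R .
\end{equation}
\end{proposition}

\begin{proof}
First let $y=-x^2$ with $x\geq1$, and put $f(t)=1/(\gamma(t)-x^2)$. For $t\geq0$ we have $\Im\gamma(t)=t^{5/3}\sin(\pi/12)$, and so
\[
|\gamma(t)-x^2|\geq c\,(|t^2-x^2|+t^{5/3})\geq c\,(t+x)(|t-x|+x^{2/3}).
\]
For the last inequality, treat $|t-x|\geq x/2$ and $|t-x|<x/2$ separately. Since $|\gamma'(t)|\leq C(t+x)$, it follows that
\[
\sum_{n\geq1}|f(n)|^2\leq Cx^{-8/3},\qquad\Bigl|\sum_{n\geq1}f(n)-\int_0^\infty f(t)\,dt\Bigr|\leq\int_0^\infty|f'(t)|\,dt\leq Cx^{-5/3}.
\]
For $t\neq0$ in the closed first quadrant, $\Im\gamma(t)>0$. So $f$ has no pole there, and $f(t)=O(|t|^{-2})$ at infinity. Turning the path of integration to the imaginary axis gives
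\[
\Re\int_0^\infty f(t)\,dt=\int_0^\infty\frac{s^{5/3}\sin(11\pi/12)}{|\gamma(is)-x^2|^2}\,ds\geq cx^{-4/3},
\]
where the bound comes from $x\leq s\leq2x$. Thus the analogue of \eqref{eqRoots} with sums over $n\geq1$ holds for $y\leq-Y$, for some $Y>0$.

Choose $n_0$ with $\Re(\lambda_{n_0})\geq Y$, and note that $\Re(\lambda_n)$ increases with $n$. For $y\leq-\Re(\lambda_{n_0})$, deleting the terms with $n<n_0$ can only raise the left side and lower the right side. On $[-\Re(\lambda_{n_0}),0]$, both sides of \eqref{eqRoots} are continuous and positive. For $y\geq0$,
\begin{equation}\label{eqTermwise}
\Re\frac1{y+\lambda_n}\geq\frac{\cos(\pi/12)}{|y+\lambda_n|}
\end{equation}
for each $n$. So \eqref{eqRoots} holds on $\R$ when $c_1$ is small enough.
\end{proof}

\begin{theorem}\label{ThmDegree}
Let $d\geq3$. Every $v\in\V_d$ has $\phi(v)\geq cd^{-2}$. There is a $v\in\V_d$ with a simple root at $0$ and $\phi(v)\leq Cd^{-2}$ whose NEF is i.d.\ and concentrated on $\N$.
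\end{theorem}

\begin{proof}
For the lower bound, write $v=uP$, fix $t$, and put $\Pi(x)=P(e^t(1+x))/P(e^t)$. On $[-1/2,0]$ we have $|\log(1+x)|\leq2|x|$, so Proposition~\ref{PropDelta}(iii) gives $\Pi(x)^2\leq4(1+|x|/\delta(t))$. By Proposition~\ref{PropBW}, $\Pi(x)\leq2e^2(1+\sqrt{x/\delta(t)})$ for $0\leq x\leq1/(2d^2)$. Taking $x=e^s-1\leq2s$, we can apply Proposition~\ref{PropDelta}(iv) with $B=3e^2$ and $\ell=1/(4d^2)$. Hence
\begin{equation}\label{eqDeltaStar}
\delta_*\geq cd^{-2},
\end{equation}
and Proposition~\ref{PropDelta}(i) gives the bound on $\phi(v)$.

For the example we may assume that $d$ is large, since $u(1+u)^{d-1}$ serves for bounded $d$. Fix an integer $M\geq1$ with $100\sqrt{2M}\leq2Mc_1$, and set
\[
N=\Bigl\lfloor\frac{d-1}{14M}\Bigr\rfloor,\qquad\Lambda=\frac{N^2}2,\qquad\Pi(y)=\prod_{n=n_0}^N(y+\lambda_n)^M(y+\bar\lambda_n)^M .
\]
Then
\[
\frac{\Delta_\Pi(y)}{2M}\geq\sum_{n=n_0}^N\Re\frac1{y+\lambda_n}-c_1\Bigl(\sum_{n=n_0}^N|y+\lambda_n|^{-2}\Bigr)^{1/2}.
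\]
For $y\geq0$ this is non-negative by \eqref{eqTermwise}. For $-\Lambda\leq y\leq0$, the terms with $n>N$ add at most $\sum_{n>N}2/n^2\leq2/N$ to the left side of \eqref{eqRoots}, so $\Delta_\Pi(y)\geq-4M/N$. The integer $m=d-1-\deg\Pi$ is at least $12MN$, so $m/(6\Lambda)\geq4M/N$. Corollary~\ref{CorShrink} now gives a VF of degree $d$. It vanishes at $1-2\lambda_{n_0}/N^2$, whose argument is $O(d^{-2})$.
\end{proof}

The condition $\Re(u_1)\leq0$ in Chen's theorem says that $|u-u_1|^2$ is non-decreasing on $[0,\infty)$. In this form it extends to high powers of other polynomials. The analogous question of when high powers of a polynomial have positive coefficients was answered by \citet{DeAngelis}.

\begin{corollary}\label{CorPowers}
Let $P$ be a non-constant real polynomial that is positive on $[0,\infty)$. If $P'>0$ on $[0,\infty)$, then $(uP(u)^n,\R^+)$ is the VF of an i.d.\ NEF for all large $n$. If $P'<0$ somewhere on $[0,\infty)$, then it is a VF for at most finitely many $n$.
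\end{corollary}

\begin{proof}
In the first case $P'/(PS_P)$ is positive and continuous on $[0,\infty)$ and tends to $\sqrt{\deg P}$, so its infimum is positive. Replacing $P$ by $P^n$ multiplies it by $\sqrt n$, and Theorem~\ref{ThmSuff} applies. If $uP^n$ is a VF with $n\geq2$, then Proposition~\ref{PropDelta}(iii) and \eqref{eqDeltaStar} give
\[
(P(x)/P(y))^{2n}\leq1+C(n\deg P)^2\log(y/x)\quad\text{for }0<x<y.
\]
If this holds for infinitely many $n$, then $P(x)\leq P(y)$.
\end{proof}

\begin{example}
Nearly all roots can lie in a thin sector. Let $P_j(u)=T_j(2u-1)+3j^2u+2$, where $T_j$ is the Chebyshev polynomial. Then $P_j(0)\geq1$ and $P_j'\geq j^2$ on $[0,\infty)$. Outside any neighbourhood of $[0,1]$, $P_j(u)/T_j(2u-1)\to1$ uniformly, so the root distribution of $P_j$ tends to the arcsine law on $[0,1]$. By Corollary~\ref{CorPowers}, for each $\varepsilon\in(0,1)$ some i.d.\ polynomial VF has a proportion at least $1-\varepsilon$ of its roots in $|\arg z|<\varepsilon$. For non-negative coefficients this proportion is at most $2\varepsilon/\pi$ by Obrechkoff's inequality; see \citet{BE}.
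\end{example}

\section{The root-free sector for a given number of distinct roots}

Let $k(v)$ be the number of distinct roots of $v$ with positive real and imaginary parts. In Chen's proof, the values of $v$ at two points symmetric about $0$ are compared. We also compare symmetric points, but once for each root. The tool is the map $\zeta\mapsto\zeta-a^2/\zeta$ of \citet{Boole}, to whom the measure-preserving property used below is due.

\begin{proposition}\label{PropFold}
Let $A>0$, $n_j>0$ and $\Im(w_j)>0$ for $1\leq j\leq k$, and put
\begin{equation}\label{eqQ}
Q(t)=A+\sum_{j=1}^k2n_j\Re\frac1{t-w_j},\qquad t\in\R .
\end{equation}
\begin{enumerate}
\item[(i)] If $Q\geq0$ on $\R$, then $Q\leq2^kA$ on $\R$, and $\Im(w_j)\geq2^{1-k}n_j/A$ for each $j$.
\item[(ii)] Whatever the sign of $Q$, for $x\in\R$ and $\rho>0$ there is a set $E\subset\R$ of Lebesgue measure $|E|=2^k\rho$ such that
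\[
\sum_{|w_j-x|\leq\rho}n_j\leq5\Bigl(A|E|-\int_EQ(t)\,dt\Bigr).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For $a<0$ let $J_a(w)=w-a-a^2/(w-a)=w(w-2a)/(w-a)$. This map preserves the upper and lower half-planes, sends the line $\Re(w)=a$ into the imaginary axis, and has $J_a(0)=0$ and $J_a'(0)=2$. Since $2/J_a(w)=1/w+1/(w-2a)$,
\begin{equation}\label{eqRight}
\Re\frac1{J_a(w)}\geq\frac12\Re\frac1w\quad\text{and}\quad|J_a(w)|\leq2|w|\qquad\text{if }\Re(w)\geq0,\ w\neq0 .
\end{equation}
In particular, $J_a$ preserves the closed right half-plane. If some $w_j$ has real part $a<0$, apply $J_a$ to all the points, and repeat. Each step moves at least one more point into the closed right half-plane. After $l\leq k$ steps, the composition $J$ satisfies $\Re J(w_j)\geq0$ for all $j$, $J(0)=0$ and $J'(0)=2^l$. If one of the $w_j$ has non-negative real part to begin with, then $l\leq k-1$.

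For real $y$, the solutions of $J(t)=y$ are real and have $J'(t)>0$. Also $J(w)/w\to1$ at infinity. Partial fractions, followed by the limit $w\to\infty$, give
\[
\sum_{J(t)=y}\frac1{J'(t)(t-w)}=\frac1{y-J(w)},\qquad\sum_{J(t)=y}\frac1{J'(t)}=1 .
\]
Consequently
\begin{equation}\label{eqFold}
\sum_{J(t)=y}\frac{Q(t)}{J'(t)}=A-\sum_{j=1}^k2n_j\Re\frac1{J(w_j)-y}.
\end{equation}

We may translate the real axis before constructing $J$. If $Q\geq0$, then \eqref{eqFold} at $y=0$ gives $2^{-l}Q(0)\leq A$, which proves the first claim in (i). For the second, translate so that $w_j=b(1+i)$ with $b=\Im(w_j)$. Then \eqref{eqFold} and \eqref{eqRight} give $A\geq2n_j\Re(1/J(w_j))\geq2^{1-k}n_j/b$.

For (ii), translate so that $x=\rho$, and put $s=2^k\rho$ and $E=J^{-1}([-s,0])$. Then $|E|=s$, and integrating \eqref{eqFold} over $[-s,0]$ gives
\[
As-\int_EQ(t)\,dt=\sum_j2n_j\log\Bigl|1+\frac s{J(w_j)}\Bigr|\geq\sum_jn_j\log\Bigl(1+\frac{s^2}{|J(w_j)|^2}\Bigr).
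\]
If $|w_j-\rho|\leq\rho$, then $|J(w_j)|\leq2s$ by \eqref{eqRight}, so the last logarithm is at least $\log(5/4)>1/5$.
\end{proof}

\begin{theorem}\label{ThmPairs}
Let $k\geq1$.
\begin{enumerate}
\item[(i)] If $v\in\V_d$, $k(v)=k$ and $v$ is non-decreasing on $\R^+$, then $\phi(v)\geq2^{1-k}/d$. This applies whenever the NEF is i.d.
\item[(ii)] Every $v\in\V_d$ with $k(v)=k$ has $\phi(v)\geq ck^{-7}2^{-k}/d$.
\item[(iii)] There is a $d_0(k)$ such that for each $d\geq d_0(k)$ some $v\in\V_d$ has $k(v)=k$ and $\phi(v)\leq C2^{-k}/d$. This $v$ has a simple root at $0$, and its NEF is i.d.\ and concentrated on $\N$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i) and (ii), write the roots in the open first quadrant as $e^{w_j}$ with $0<\Im(w_j)<\pi/2$, and let $n_j$ be their multiplicities. Thus $\phi(v)=\min_j\Im(w_j)$. Define $Q$ by \eqref{eqQ} with $A=d$. We claim that, for $u=e^t$,
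\begin{equation}\label{eqCompare}
1+q(t)=\frac{uv'(u)}{v(u)}=\sum_{v(z)=0}\Re\frac u{u-z}\leq Q(t).
\end{equation}
A root with $\Re(z)\leq0$ contributes at most $1$ to the sum. The function $(1-e^{-\zeta})^{-1}-\zeta^{-1}$ is holomorphic and bounded on $|\Im(\zeta)|\leq\pi$, and its real part at $x\pm i\pi$ is $(1+e^{-x})^{-1}-x/(x^2+\pi^2)\leq1$. By the maximum principle, each of the roots $e^{w_j}$ and $e^{\bar w_j}$ contributes at most $1+\Re(t-w_j)^{-1}$. This proves \eqref{eqCompare}.

\textbf{Part (i)}. By \eqref{eqCompare}, $Q\geq0$, so Proposition~\ref{PropFold}(i) gives the bound. If the NEF is i.d., its members are i.d.\ laws on $[0,\infty)$. Their third cumulants $vv'$ are then non-negative, so $v$ is non-decreasing.

\textbf{Part (ii)}. Recall that $\delta_*>0$ by \eqref{eqDeltaStar}, and put
\[
X=\frac1{d\delta_*},\qquad K=1+k\log(1+X),\qquad R=\frac1d,\qquad r=2^{-k}R .
\]
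We first bound the negative part $Q_-$ of $Q$. The function $Q$ is rational, has a numerator of degree $2k$, and tends to $d$ at infinity. So $\{Q<0\}$ consists of at most $k$ bounded intervals. On such an interval $(t_1,t_2)$ we have $q<0$ by \eqref{eqCompare}. Proposition~\ref{PropDelta}(ii) then gives $\delta'<-1$ and $Q_-(t)\leq1/\delta(t)\leq1/(\delta_*+t_2-t)$. Hence, for $\lambda\geq1$,
\begin{equation}\label{eqNeg}
\int_EQ_-(t)\,dt\leq k\log(1+\lambda X)\leq\lambda(K-1)\qquad\text{whenever }|E|\leq\lambda R .
\end{equation}
By Proposition~\ref{PropFold}(ii), this implies
\begin{equation}\label{eqCount}
\sum_{|w_j-x|\leq\lambda r}n_j\leq5K\lambda\qquad\text{for }x\in\R,\ \lambda\geq1 .
\end{equation}

Next, let $\tilde Q$ be the convolution of $Q$ with the Cauchy density of scale $R$. It has the form \eqref{eqQ} with $w_j+iR$ in place of $w_j$. Applying \eqref{eqNeg} to consecutive intervals of length $R$ gives
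\[
\tilde Q\geq-\frac{2K}{\pi R}\sum_{l\geq0}\frac1{1+l^2}\geq-2Kd .
\]
So Proposition~\ref{PropFold}(i), applied to $\tilde Q+2Kd$, gives $\tilde Q\leq2^k(2K+1)d\leq3K/r$.

We now bound $\delta$ at an arbitrary real point, which we take as the origin of the variable $t$. Let
\[
\Pi(t)=\prod_{|w_j|\leq2r}(1-t/w_j)^{n_j}(1-t/\bar w_j)^{n_j},\qquad Q_1=Q-\Pi'/\Pi .
\]
Thus $Q_1$ is obtained from $Q$ by deleting the terms with $|w_j|\leq2r$. By \eqref{eqCount}, $\deg\Pi\leq20K$, and the corresponding terms of $\tilde Q(0)$ have total modulus at most $20K/R$. For the other terms and $|t|\leq r$,
\[
\Bigl|\frac1{t-w_j}-\frac1{-w_j-iR}\Bigr|\leq\frac{4R}{|w_j|\max(|w_j|,R)}.
\]
We sum this over the shells $2^lr<|w_j|\leq2^{l+1}r$, $l\geq1$, using \eqref{eqCount}. For $|t|\leq r$ we obtain
\[
Q_1(t)\leq\tilde Q(0)+\frac{20K}R+\frac{80K}r\sum_{l\geq1}\min(1,2^{k-l})\leq\frac{200kK}r=:\frac1\rho .
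\]

The function $G=p/(p(0)\Pi)$ has $G(0)=1$ and, by \eqref{eqCompare}, $G'/G\leq Q_1$. So $G\geq1/e$ on $[-\rho,0]$ and $G\leq e$ on $[0,\rho]$. Proposition~\ref{PropDelta}(iii) gives $\Pi(t)^2\leq2e^2(1+|t|/\delta(0))$ on $[-\rho,0]$. By Proposition~\ref{PropBW},
\[
p(t)\leq Cp(0)\bigl(1+\sqrt{t/\delta(0)}\bigr)\qquad\text{for }0\leq t\leq\rho/(20K)^2,
\]
and Proposition~\ref{PropDelta}(iv) gives $\delta(0)\geq cr/(kK^3)$. As the point was arbitrary,
\[
X\leq C2^kkK^3\leq C2^kk^4\sqrt{1+X}.
\]
This forces $\log(1+X)\leq Ck$, so $K\leq Ck^2$ and $X\leq C2^kk^7$. Proposition~\ref{PropDelta}(i) now gives (ii).

\textbf{Part (iii)}. We show that one more conjugate pair can halve a negative lower bound for $\Delta$. Let $\Pi$ be positive on $\R$ with $\inf_\R\Delta_\Pi>-2A$, where $A>0$. Choose $\alpha\in(0,A)$ with $\inf_\R\Delta_\Pi>-2\alpha$. Since $\Delta_\Pi$ vanishes at infinity, there is a $Y$ such that $\Delta_\Pi(y)\geq-(A-\alpha)/2$ for $|y|\geq Y$. Put
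\[
W_n(y)=\bigl((y+b)^2+b^2\bigr)^n,\qquad b=n/\alpha .
\]
Then $W_n'/W_n\geq-\alpha$ on $\R$. As $n\to\infty$, $W_n'/W_n\to\alpha$ uniformly on $[-Y,Y]$, and $S_{W_n}\leq\sqrt{2n}/b\to0$ uniformly on $\R$. So $\Delta_{\Pi W_n}\geq-\alpha-o(1)$ on $[-Y,Y]$, and $\Delta_{\Pi W_n}\geq-(A+\alpha)/2-o(1)$ elsewhere. For large $n$, therefore, $\inf_\R\Delta_{\Pi W_n}>-A$, and the roots of $W_n$ are not roots of $\Pi$.

Start from $\Pi_1=(y^2+1)^{10^4}$ and an absolute constant $B>0$ with $\inf_\R\Delta_{\Pi_1}>-B/2$. After $k-1$ steps we have a positive polynomial $\Pi_k$ with exactly $k$ distinct conjugate pairs of roots, including $\pm i$, and $\Delta_{\Pi_k}>-2^{-k}B$. Since $\deg\Pi_k>10^4$, $\Delta_{\Pi_k}(y)$ is positive for large $y$. So, when $d$ is large in terms of $k$, Corollary~\ref{CorShrink} applies with
\[
m=d-1-\deg\Pi_k\geq d/2,\qquad\Lambda=2^km/(6B).
\]
The non-real roots of the resulting $v$ tend to $1$ as $d\to\infty$, so $k(v)=k$ for large $d$. One of them is $1+i/\Lambda$, whence $\phi(v)\leq1/\Lambda\leq12B\,2^{-k}/d$.
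\end{proof}

\begin{thebibliography}{99}

\bibitem[Bar-Lev(1987)]{BL87}
Bar-Lev, S.~K. (1987). Discussion of ``Exponential dispersion models'' by B.~J{\o}rgensen. \emph{J. Roy. Statist. Soc. Ser. B} 49, 153--154.

\bibitem[Bar-Lev(2026)]{BL26}
Bar-Lev, S.~K. (2026). From counting to continuous natural exponential families. arXiv:2610.05478.

\bibitem[Bar-Lev et~al.(1991)]{BBE91}
Bar-Lev, S.~K., D.~Bshouty, and P.~Enis (1991). Variance functions with meromorphic means. \emph{Ann. Probab.} 19, 1349--1366.

\bibitem[Bar-Lev et~al.(1992)]{BBE92}
Bar-Lev, S.~K., D.~Bshouty, and P.~Enis (1992). On polynomial variance functions. \emph{Probab. Theory Related Fields} 94, 69--82.

\bibitem[Bar-Lev et~al.(2024)]{BLR}
Bar-Lev, S.~K., G.~Letac, and A.~Ridder (2024). A delineation of new classes of exponential dispersion models supported on the set of nonnegative integers. \emph{Ann. Inst. Statist. Math.} 76, 679--709.

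\bibitem[Bergweiler and Eremenko(2014)]{BE}
Bergweiler, W. and A.~Eremenko (2014). Distribution of zeros of polynomials with positive coefficients. arXiv:1409.4640.

\bibitem[Bondesson(1992)]{Bondesson}
Bondesson, L. (1992). \emph{Generalized Gamma Convolutions and Related Classes of Distributions and Densities}. Lecture Notes in Statistics 76. Springer.

\bibitem[Boole(1857)]{Boole}
Boole, G. (1857). On the comparison of transcendents, with certain applications to the theory of definite integrals. \emph{Philos. Trans. Roy. Soc. London} 147, 745--803.

\bibitem[Chen(2015)]{Chen}
Chen, X. (2015). Natural exponential families: resolution of a conjecture and existence of reduction functions. arXiv:1510.03966.

\bibitem[De~Angelis(2003)]{DeAngelis}
De~Angelis, V. (2003). Asymptotic expansions and positivity of coefficients for large powers of analytic functions. \emph{Int. J. Math. Math. Sci.} 2003(16), 1003--1025.

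\bibitem[Duren(1983)]{Duren}
Duren, P.~L. (1983). \emph{Univalent Functions}. Springer.

\bibitem[Letac and Mora(1990)]{LM}
Letac, G. and M.~Mora (1990). Natural real exponential families with cubic variance functions. \emph{Ann. Statist.} 18, 1--37.

\bibitem[Widder(1946)]{Widder}
Widder, D.~V. (1946). \emph{The Laplace Transform}. Princeton University Press.

\end{thebibliography}

\end{document}
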